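\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\cmp}{cmp}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\alg}[1]{\mathtt{#1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\begin{document}

\title{Lossy compression to Kolmogorov complexity: polynomial lower bounds
and an almost matching algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.2cm}

\begin{abstract}
  \noindent
  Zimand and Bauwens showed that an $n$-bit string with a program of length at
  most~$k$ can be compressed, given $k$, to $k+O(\log^2 n)$ bits in probabilistic
  polynomial time. We show that this does not extend to lossy compression.
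  Suppose that both the program and the decompressor may get $d$ bits wrong, and let
  \[
    F=\min\big\{d,\; d^{2/3}+k^{2/5}d^{3/5}\big\}.
  \]
  If $k$ and $d$ lie between a large multiple of $\log n$ and $n/16$, then every
  probabilistic compression algorithm that always halts needs $k+\Omega(F)$ bits
  to succeed with probability~$2/3$. In polynomial time we achieve
  $k+O(F\log (n/d)+\log^2 n)$. In this range the overhead is thus determined up to a
  constant factor when $d$ is proportional to~$n$. If the decompressor can query the
  halting problem, both bounds hold without the term~$d^{2/3}$.
\end{abstract}

\section{Generating short programs for a nearby string.}

Suppose that a string $x$ gets a short program after we change a few of its bits.
Given~$x$, can we quickly produce an almost equally short description of an equally good
approximation? If not, how long must the description be?

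If no bits are changed, the answer is known. Let $\C(x|z)$ be the conditional Kolmogorov
complexity. The following result of Zimand~\cite{Zimand} is stated with the parameters
of Bauwens~\cite[Theorem 1]{Bauwens}.

\begin{theorem}[Zimand, Bauwens]\label{th:lossless}
  There are a probabilistic algorithm and a deterministic algorithm~$\alg D$ with the
  following property. On input $\varepsilon$, $x$ and $k$, the first one runs in time
  polynomial in $|x|/\varepsilon$ and outputs a string $p$ of length
  $k+O(\log^2(|x|/\varepsilon))$. For each $z$ with $\C(x|z)\le k$, we have
  $\alg D(p,z)=x$ with probability at least $1-\varepsilon$.
\end{theorem}

Later, Bauwens and Zimand~\cite{BZ} reduced the overhead for $m$-bit outputs to
$O(\log m\cdot\log (|x|/\varepsilon))$ and showed that a logarithmic overhead is necessary.
So there is little room to shorten the output. We ask whether the theorem can be made
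tolerant to errors. Let $\dist$ be the Hamming distance and let
\[
  \C_d(x|z)=\min\big\{\C(y|z)\,:\,|y|=|x|,\ \dist(x,y)\le d\big\}.
\]
This is the algorithmic rate-distortion function, see Vereshchagin and
Vit\'anyi~\cite{VV}. For probabilistic sources, Wyner and Ziv~\cite{WZ} showed that lossy
compression can require a higher rate when the compressor does not see~$z$. Their
setting corresponds to $k$ and $d$ that are both proportional to~$|x|$. We are not aware of
earlier bounds for the lossy version of Theorem~\ref{th:lossless}. We show that for small
$k$ the output can be forced to be exponentially longer than~$k$, even without~$z$.

A {\em compressor} is a probabilistic algorithm that halts with probability 1 on every input.
In particular, it halts if the promise $\C_d(x)\le k$ is false. Every time bounded
algorithm does so, and without this requirement exhaustive search would solve the
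unconditional problem.
A {\em decompressor} is a deterministic algorithm that need not halt. Throughout,
$n=|x|$, the parameters $k,d,g,m$ are integers, and
\[
  F(k,d)=\min\big\{d,\; d^{2/3}+k^{2/5}d^{3/5}\big\}.
\]

\begin{theorem}\label{th:lower}
  There is an $a>0$ such that for every compressor $\alg E$ and decompressor $\alg D$
  the following holds for some~$c$. If $c\log n\le k,d\le n/16$, then there is an
  $n$-bit $x$ with $\C_d(x)\le k$ for which the output $p$ of $\alg E$ on input $x,k,d$
  satisfies
  \[
    |p|\le k+aF(k,d) \quad\text{and}\quad \dist(x,\alg D(p))\le d
  \]
  with probability less than $2/3$.
\end{theorem}

\begin{theorem}\label{th:upper}
  There are a polynomial time compressor and a decompressor $\alg D$ with the following
  property. On input $x,k,d$ with $1\le k\le n$ and $1\le d\le n/4$, the compressor outputs
  a string $p$ of length at most
  \[
    k+O\big(F(k,d)\log \tfrac nd+\log^2 n\big).
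  \]
  For each $z$ with $\C_d(x|z)\le k$, we have $\dist(x,\alg D(p,z))\le d$ with
  probability at least $2/3$.
\end{theorem}

\noindent
For example, if $d=n/16$ and $c\log n\le k\le n/16$, the optimal length is
\[
  \Theta\big(n^{2/3}+k^{2/5}n^{3/5}\big),
\]
both for polynomial time compressors and for arbitrarily slow ones.
For $d=o(n)$ we leave a gap: a factor $\log(n/d)$ in the overhead, and the term $\log^2 n$.

Both theorems rely on a result in which the decompressor may make $g$ additional errors.
For $1\le k\le m\le d\le n/4$, let $R=R_1+R_2$, where
\[
  R_1=\frac{d}{\sqrt m},\qquad
  R_2=\min\Big\{d\sqrt{k/m},\;\; k\,(d/m)^{3/2}\Big\}.
\]

\begin{theorem}\label{th:tradeoff}
  There are constants $a,A>0$ such that the following holds for
  $1\le k\le m\le d\le n/4$ and $g\ge0$. Compressors receive $x$ and all these parameters.
  \begin{itemize}
    \item[(a)] For every compressor and decompressor $\alg D$ there is a $c$ such that if
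      $k\ge c\log n$ and $g+m\le aR$, then for some $n$-bit $x$ with $\C_d(x)\le k$, the
      output $p$ satisfies $|p|\le m$ and $\dist(x,\alg D(p))\le d+g$ with probability
      less than $2/3$.
    \item[(b)] There are a polynomial time compressor with outputs $p$ of length
      $O(m\log\frac nd+\log^2n)$ and a decompressor $\alg D$ such that if $g+m\ge AR$ and
      $\C_d(x|z)\le k$, then $\dist(x,\alg D(p,z))\le d+g$ with probability at least $2/3$.
  \end{itemize}
\end{theorem}

\noindent
The terms $d^{2/3}$ and $R_1$ are caused by the halting problem.

\begin{theorem}\label{th:oracle}
  Delete the term $d^{2/3}$ from $F$ and the term $R_1$ from $R$. Then
  Theorems~\ref{th:lower} and~\ref{th:tradeoff}(a) hold for every partial function
  $\alg D$, computable or not, and Theorems~\ref{th:upper} and~\ref{th:tradeoff}(b) hold
  with a decompressor that has an oracle for the halting problem.
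\end{theorem}

\noindent
Thus for $d=n/16$ and $k$ a large multiple of $\log n$, the oracle reduces the optimal
length from $\Theta(n^{2/3})$ to $\Theta(n^{3/5}\log^{2/5}n)$.

\subsection{Compressing a string by sampling.}

We first explain informally where the exponents come from. Let $d=n/4$. Alice has $x$, she
shares randomness with Bob, and Bob enumerates the {\em candidates}: the strings of
complexity at most~$k$.

Alice sends the bits of $x$ in $m$ random positions. From these, Bob estimates the distances
of all candidates to $x$ with precision $n\sqrt{k/m}$, and takes the first one that might be
within distance~$d$. With $m$ further bits of $x$ he repairs about $m/4$ of its errors.
This works if $m$ exceeds the precision, i.e., for $m\approx k^{1/3}n^{2/3}$.

They can do better. Two candidates that differ in $\Delta$ positions can be compared with
precision $\sqrt{\Delta kn/m}$. If Bob cannot tell which one is better, then each is
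right in roughly half of these positions. He prefers any guess that beats a coin toss,
and Alice can supply one: she sends the majority values of $m$ groups of randomly
masked bits. This predicts each bit with advantage about $\sqrt{m/n}$. Bob's net loss is
\[
  \sqrt{\Delta kn/m}-\Delta\sqrt{m/n}\;\le\;k\,(n/m)^{3/2}.
\]
He must also decide when to stop waiting for better candidates. For this he needs the
distance of his current candidate to $x$, which he knows with precision $n/\sqrt m$.
Both losses can be repaired if $m\approx k^{2/5}n^{3/5}+n^{2/3}$.

The idea of abandoning the positions where two good candidates disagree is taken from the
work of Bousquet and Zhivotovskiy~\cite{BoZh} on learning with a reject option.
That precision $n/\sqrt m$ is optimal for estimating a distance is the one-way gap Hamming
lower bound~\cite{Woodruff,HLPS}. The main task of this section is to show that the
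loss $k(n/m)^{3/2}$ cannot be avoided either.

\subsection{Overview of the proof}

The lower bounds have two parts. The first is finite: for each encoding there is a small set
of candidates for which decoding fails. In the second part, an algorithm searches for
this set, and hence its elements have small complexity.
From now on, bits are written as $\pm1$.

\begin{definition}
  An {\em $m$-bit encoding} of $\{\pm1\}^N$ assigns to each $x$ a random message $M_x$ in
  a fixed set of size $2^{m+1}$. A set $Y\subseteq\{\pm1\}^N$ is {\em $(d,g)$-hard} for
  the encoding if for every function $f$ from messages to $\{\pm1\}^N$ there is an $x$
  within distance $d$ of $Y$ such that
  \[
    \Pr\{\dist(x,f(M_x))\le d+g\}<1/2.
  \]
\end{definition}

\noindent
The next propositions hold for a small absolute constant $a_0>0$ and a large absolute
constant~$k_0$.

\begin{proposition}\label{prop:hard}
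  Let $k_0\le k\le m\le d$ and $g+m\le a_0R_2$. Every $m$-bit encoding of
  $\{\pm1\}^{4d}$ has a $(d,g)$-hard set of size at most $2^{k/2}$.
\end{proposition}

\begin{proposition}\label{prop:certify}
  Let $k_0\le m\le d$ and $g+m\le a_0R_1$. For every $m$-bit encoding of $\{\pm1\}^{4d}$
  there is a string $y$ such that no partial function $f$ from messages to $\{\pm1\}^{4d}$
  satisfies both conditions below.
  \begin{itemize}
    \item[(i)] For all $x$ within distance $d$ of $y$, the value $f(M_x)$ is defined with
      probability at least~$0.6$.
    \item[(ii)] For all $x$, the probability that $f(M_x)$ is defined and has distance more
      than $d+g$ from $x$ is at most~$0.4$.
  \end{itemize}
\end{proposition}

\begin{proposition}\label{prop:large}
  Let $k,d\ge k_0$, $N=16\max\{k,d\}$ and $m<k+\min\{k,d\}/16-6$. Every $m$-bit encoding
  of $\{\pm1\}^N$ has a $(d,0)$-hard set of size at most $2^k$.
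\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:tradeoff}(a).]
  Let $N=4d$ and $a=a_0/2$. We view strings of length $N$ as strings of length $n$ by
  padding them with ones. Let $M_x$ be the output of the compressor, where outputs
  longer than $m$ are replaced by one extra message. This is an $m$-bit encoding. Its
  probabilities are computable from the parameters, because the compressor halts with
  probability~1. If $|p|\le m$ and $\alg D(p)$ is an $n$-bit string, let $f(p)$ be its
  prefix of length~$N$. Otherwise $f$ is undefined. If the theorem fails, then
  \begin{equation}\label{eq:works}
    \C_d(x)\le k\quad\Longrightarrow\quad \Pr\{\dist(x,f(M_x))\le d+g\}\ge 2/3.
  \end{equation}

  First suppose that $g+m\le a_0R_2$. Hardness of a set is witnessed by finitely many
  strict inequalities between computable reals. Hence, from the parameters we can find a
  set $Y$ as in Proposition~\ref{prop:hard}. Its elements have complexity at most
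  $k/2+O(\log n)\le k$, if $c$ is large. Thus~\eqref{eq:works} applies to all $x$ within
  distance $d$ of $Y$, and any total extension of $f$ contradicts hardness.

  Otherwise $g+m\le a_0R_1$. In the same way we find a string $y$ as in
  Proposition~\ref{prop:certify}. Since $\C(y)\le O(\log n)\le k$, the function $f$
  satisfies~(i), so some $x$ violates~(ii). Because $\alg D$ is an algorithm, we can
  enumerate such~$x$. The first one has complexity $O(\log n)\le k$ and success probability
  less than $0.6$. This contradicts~\eqref{eq:works}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}.]
  Let $m=\lfloor a_1F(k,d)\rfloor$ for a small constant $a_1$. For large $c$ we have
  $a_1F(k,d)/2\le m\le d$. It suffices to rule out the length $k+m/64$.

  Suppose that $m\ge 2k$. Either $m\le 2a_1d^{2/3}$, and then $m\le(2a_1)^{3/2}R_1$, or
  \[
    m\le 2a_1k^{2/5}d^{3/5}\le 2a_1k^{1/3}d^{2/3},
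  \]
  and then $m\le (2a_1)^{3/2}R_2$. For small $a_1$, Theorem~\ref{th:tradeoff}(a) with $g=0$
  rules out the length $m\ge k+m/2$.

  Now suppose that $m<2k$, and let $\mu=\min\{k,d\}\ge m/2$. We apply
  Proposition~\ref{prop:large} with $k-\lceil c'\log n\rceil$ in place of $k$ and
  $k+\lfloor\mu/32\rfloor$ in place of~$m$, to the encoding obtained from $\alg E$ as above.
  Here $c'$ is chosen such that the elements of the first hard set that we find have
  complexity at most~$k$. It depends only on $\alg E$. The assumptions of the proposition
  hold if $c$ is large compared to $c'$, and $N\le n$. As in the previous proof, this rules
  out the length $k+\mu/32\ge k+m/64$.
\end{proof}

\noindent
Computability of $\alg D$ was used only for the term $R_1$. Hence, we also obtain the
lower bounds of Theorem~\ref{th:oracle}.

\subsection{Proof of Proposition~\ref{prop:certify}}

A {\em $\tau$-copy} of a string is obtained by flipping each bit with probability $\tau$,
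independently of everything else. If $x$ is uniform and $y$ is a $\tau$-copy of $x$, then
given $y$, the string $x$ is distributed as a $\tau$-copy of~$y$. We write $x_T$ for the
restriction of $x$ to a set $T$ of positions, and $\bar T$ for the complement of~$T$.
Mutual information $I$ and Kullback--Leibler divergence use natural logarithms. Note that
there are $2^{m+1}\le e^m$ messages.

The first lemma says that $m$ bits repair only $O(m)$ errors.

\begin{lemma}\label{lem:repair}
  Fix a string $w$ of length $N'\le 4d$ and a list of at most $e^m$ strings of this length,
  where $m\ge5$. Let $x$ be a $\tau$-copy of $w$ with $\tau\le1/3$. With probability at
  least $0.98$, all strings in the list have distance at least $\tau N'-10\sqrt d-3m$ from~$x$.
\end{lemma}

\begin{proof}
  The variance of $\dist(x,w)$ is at most $d$. By Chebyshev's inequality,
  $\dist(x,w)\ge\tau N'-10\sqrt d$ with probability at least $0.99$. For $v$ in the list, let
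  $G=\dist(x,w)-\dist(x,v)$. Each position where $v$ and $w$ differ contributes to
  $\Ex 2^G$ a factor $2\tau+(1-\tau)/2\le1$. Hence $\Pr\{G>3m\}\le 8^{-m}\le e^{-2m}$. The
  sum of these probabilities over the list is at most $e^{-m}<0.01$.
\end{proof}

The second lemma is a well known strong data processing inequality, see~\cite{AG}.

\begin{lemma}\label{lem:contract}
  Let $x$ be a uniform string, let $W$ be jointly distributed with $x$, and let $y$ be a
  $\frac{1-\beta}2$-copy of $x$, where $0\le\beta\le1$. Then $I(y;W)\le\beta^2I(x;W)$.
\end{lemma}

\begin{proof}
  A bit with mean $\mu$ has divergence $\sum_{j\ge1}\mu^{2j}/(2j(2j-1))$ from a uniform bit.
  Replacing $\mu$ by $\beta\mu$ multiplies this by at most $\beta^2$. Thus
  \[
    I(y_i;W,y_{<i})\le I(y_i;W,x_{<i})\le\beta^2I(x_i;W,x_{<i}).
  \]
  Sum over $i$ and use the chain rule.
\end{proof}

To prove the proposition, we compare two noise levels in the manner of~\cite{HLPS}.
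Assume that for each $y$ some $f_y$ satisfies (i) and~(ii). Let
\[
  \beta=\frac1{10\sqrt m},\qquad \tau_0=\frac{d-10\sqrt d}{4d},\qquad
  \tau_1=\frac{\tau_0}{1-\beta}\le\frac13 .
\]
In experiment $j\in\{0,1\}$, the string $x$ is uniform, $M=M_x$, and $y$ is a
$\tau_j$-copy of~$x$. Let $\pi_j$ be the probability that $f_y(M)$ is defined.

In experiment 0 we have $\dist(x,y)\le d$ with probability at least $0.99$, so
$\pi_0\ge0.59$ by~(i). In experiment 1, Lemma~\ref{lem:repair} shows that with probability
at least $0.98$ all values of $f_y$ have distance from $x$ at least
\[
  4d\tau_1-10\sqrt d-3m\;\ge\; d+R_1/10-21\sqrt d-3m\;>\;d+g.
\]
For the last step, note that $m\le a_0R_1\le a_0d$, so $\sqrt d\le\sqrt{a_0}\,R_1$.
Hence $\pi_1\le0.42$ by~(ii).

On the other hand, we can generate $y$ as follows. Put each position in a set $T$ with
probability $1-2\tau_1$, and let $y_T=x_T$. In experiment 1, let $y_{\bar T}$ be uniform
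and independent of the rest. In experiment 0, let it be a $\frac{1-\beta}2$-copy of
$x_{\bar T}$. For each $T$, the divergence of the distribution of $(y,M)$ in experiment 0
from that in experiment 1 is the following mutual information in experiment 0:
\[
  I(y_{\bar T};M,x_T)\;\le\;\beta^2I(x_{\bar T};M,x_T)\;\le\;\beta^2m\;=\;0.01 .
\]
Pinsker's inequality gives $|\pi_0-\pi_1|\le\sqrt{0.005}<0.08$, a contradiction.

\subsection{Proof of Proposition~\ref{prop:hard}}

The strings of the hard set differ only inside one segment, which Alice does not know.
The next lemma shows that her message says little about a typical segment, even to
somebody who has a noisy copy of all other bits. The noise is essential: without it, the
bitwise product of all segments would reveal each of them. The argument is related to the
area theorem for erasure channels~\cite{AKtB}.

\begin{lemma}\label{lem:segments}
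  Let $x$ be uniform, let $I(x;M)\le m$, and let $w$ be a $\tau$-copy of $x$ with
  $0<\tau\le1/2$. For disjoint sets of positions $U_1,\dots,U_s$ we have
  \[
    \sum_{j=1}^s I\big(x_{U_j};M,w_{\bar U_j}\big)\le \frac m{2\tau}.
  \]
\end{lemma}

\begin{proof}
  Let $\phi(S)=I(x_S;M)$. For disjoint $S$ and $T$, the increment
  $\phi(T\cup S)-\phi(T)$ equals $I(x_S;M,x_T)$, so it can only grow when $T$ grows.
  By adding disjoint sets $S_1,S_2,\dots$ to $T$ one after the other, we see that
  \begin{equation}\label{eq:increments}
    \sum_j\big(\phi(T\cup S_j)-\phi(T)\big)\le m .
  \end{equation}

  Generate $w$ by putting each position in $T$ with probability $1-2\tau$, copying $x_T$,
  and choosing the other bits at random. By data processing, the $j$th term of the lemma is
  at most
  \[
    \Ex\big[\phi(T\cup U_j)-\phi(T)\big]+\Ex\big[\phi(T)-\phi(T\setminus U_j)\big].
  \]
  The first expectations sum to at most $m$ by~\eqref{eq:increments}. Let
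  $\psi_i=\phi(T\cup\{i\})-\phi(T\setminus\{i\})$. If we remove the elements of $T\cap U_j$
  one by one, monotonicity of the increments gives
  $\phi(T)-\phi(T\setminus U_j)\le\sum_{i\in T\cap U_j}\psi_i$. Since $\psi_i$ is independent
  of the event $i\in T$, the second expectations sum to at most
  \[
    \Ex\sum_{i\in T}\psi_i=\frac{1-2\tau}{2\tau}\Ex\sum_{i\notin T}\psi_i
    \le\frac{1-2\tau}{2\tau}\,m,
  \]
  where we used~\eqref{eq:increments} for singletons.
\end{proof}

We also use a standard consequence of data processing for divergence.

\begin{quote}
  Let $V$ and $W$ be random variables. If an event would have probability at most $e^{-t}$
  for independent $V$ and $W$ with the same marginals, then its true probability is at most
  $(I(V;W)+1)/t$.
\end{quote}

\noindent
{\em The parameters.} Let $\eta=10^{-4}$ and $b=\lfloor\eta^2k\rfloor$. For large $k_0$ we
have $b\ge1/\eta$ and $b\ge\eta^2k/2$. Since $R_2\le d$, for small $a_0$ we have
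$m\le\eta^2d$. Therefore
\[
  L_0=\eta^2\min\{d,\;bd^2/m^2\}
\]
is at least $b$, and we can choose a multiple $L$ of $b$ with $L_0/2\le L\le L_0$.
Define $\beta>0$ by $\beta^2L=\eta bd/m$. Then $\beta^2$ lies between
$\frac1\eta\max\{b/m,m/d\}$ and twice this number. It follows that
\begin{equation}\label{eq:parameters}
  \frac m{\eta d}\le\beta^2\le2\eta,\qquad \beta^2L\ge\frac1\eta,\qquad
  \beta L=\sqrt{\eta bdL/m}\;\ge\;\eta^4R_2 .
\end{equation}
Let $N=4d$ and define $\tau$ by
\begin{equation}\label{eq:tau}
  \tau(N-L)+\tfrac{1-\beta}2L=d-10\sqrt d .
\end{equation}
Because $L\le\eta^2d$ and $d$ is large, $1/5\le\tau\le1/3$.

\medskip\noindent
{\em The construction.} Fix $s=\lfloor N/L\rfloor\ge3d/L$ disjoint segments of length $L$,
and divide each into $b$ blocks of equal length. Choose a uniform $x$, let $M=M_x$, and
independently choose a random segment~$U$. Let $y$ be a $\tau$-copy of $x$ outside $U$ and
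a $\frac{1-\beta}2$-copy inside~$U$. Finally, choose a uniform $\sigma\in\{\pm1\}^b$, and
obtain $w$ from $y$ by multiplying the $j$th block of $U$ by~$\sigma_j$.

Let $Y_{U,w}$ consist of the $2^b\le2^{k/2}$ strings obtained from $w$ by negating some
blocks of~$U$. It contains $y$. By~\eqref{eq:tau} and Chebyshev's inequality,
$\dist(x,y)\le d$ with probability at least~$0.99$. Assume that none of the sets $Y_{U,w}$ is
hard, and let $f_{U,w}$ be functions that witness this. Then $v=f_{U,w}(M)$ satisfies
\begin{equation}\label{eq:success}
  \Pr\{\dist(x,v)\le d+g\}\ge0.49 .
\end{equation}

\medskip\noindent
{\em Errors inside the segment.} We identify $x_U$, $y_U$, $w_U$ and $v_U$ with elements of
$\{\pm1\}^L$. Let $W=(U,M,w_{\bar U})$, so $v$ is a function of $W$ and $w_U$.
By Lemma~\ref{lem:segments},
\[
  I(x_U;W)\le\frac m{2\tau s}\le\frac{mL}d .
\]
We split the inner product as
\[
  \langle x_U,v_U\rangle=\langle x_U-\beta y_U,v_U\rangle+\beta\langle y_U,v_U\rangle
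\]
and show that each term is unlikely to reach $\beta L/4$.

For the first term let $V=(x_U,y_U,\sigma)$. Note that $I(V;W)=I(x_U;W)$. Suppose that $V$
and $W$ were independent. Given $W$, $y_U$ and $\sigma$, the string $v_U$ would be fixed and
the bits of $x_U$ would be independent with means $\beta y_i$. By Hoeffding's inequality,
the first term would reach $\beta L/4$ with probability at most $e^{-\beta^2L/32}$.
By~\eqref{eq:parameters}, the true probability is at most
\[
  \frac{32\,(mL/d+1)}{\beta^2L}\le64\eta .
\]

For the second term, observe that $\langle y_U,v_U\rangle=\sum_j\sigma_j\alpha_j$, where
$\alpha_j$ is the inner product of the $j$th blocks of $w_U$ and $v_U$. The numbers $\alpha_j$
are determined by $(W,w_U)$, and $|\alpha_j|\le L/b$. If $\sigma$ were independent of
$(W,w_U)$, the sum would reach $L/4$ with probability at most $e^{-b/32}$. In fact,
$\sigma$ is independent of $w_U$, and it is independent of the pair $(y_U,W)$.
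With Lemma~\ref{lem:contract} we obtain
\[
  I(\sigma;W,w_U)=I(\sigma;W\,|\,w_U)\le I(\sigma,w_U;W)=I(y_U;W)
  \le\frac{\beta^2mL}d=\eta b .
\]
So the true probability is at most $32(\eta b+1)/b\le64\eta$.

Hence, with probability at least $1-128\eta>0.98$ we have
$\langle x_U,v_U\rangle<\beta L/2$, which means that $\dist(x_U,v_U)>L/2-\beta L/4$.

\medskip\noindent
{\em Errors outside the segment.} Given $U$ and $w$, the string $x_{\bar U}$ is a
$\tau$-copy of $w_{\bar U}$, and $v$ lies in a fixed list of at most $e^m$ strings. By
Lemma~\ref{lem:repair}, with probability at least $0.98$ there are at least
$\tau(N-L)-10\sqrt d-3m$ errors outside~$U$.

\medskip
We add both bounds and use \eqref{eq:parameters} and~\eqref{eq:tau}. With probability at
least $0.96$,
\[
  \dist(x,v)>d+\eta^4R_2/4-20\sqrt d-3m .
\]
We have $\sqrt d\le a_0R_2$. Indeed, for $m\ge\sqrt d$ this follows from the assumption, and
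for $m<\sqrt d$ we have $R_2\ge d^{3/4}$, which suffices if $k_0\ge a_0^{-4}$. Thus for
$a_0\le\eta^4/100$ the right-hand side is at least $d+g$. This contradicts~\eqref{eq:success}.

\subsection{Proof of Proposition~\ref{prop:large}}

We use a random code and the Bonami--Beckner inequality~\cite[Chapter 9]{ODonnell}:
if $0\le\rho\le1$ and $\psi(y)$ is the expectation of a real function $\varphi$ on a
$\frac{1-\rho}2$-copy of $y$, then $\|\psi\|_2\le\|\varphi\|_{1+\rho^2}$, where the norms refer
to the uniform distribution.

Let $K=2^k$ and $\rho=1-d/N$. Choose independent uniform strings $y^1,\dots,y^K$ and a
uniform index $J$, and let $x$ be a $\frac{1-\rho}2$-copy of $y^J$. By Chebyshev's inequality,
$\dist(x,y^J)\le d$ with probability at least $0.99$. By Hoeffding's inequality, the
probability that $\dist(y^j,y^J)\le4d\le N/4$ for some $j\ne J$ is at most
$2^ke^{-N/8}<0.01$.

Assume that the set $\{y^1,\dots,y^K\}$ is never hard, and let $f$ be a witness for it.
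We guess $J$ by searching for a $y^j$ within distance $2d$ of $f(M_x)$. This guess is correct
with probability at least $0.99/2-0.01>1/4$.

For a message $p$, let $\varphi_p(u)=\Pr\{M_u=p\}$ and let $\psi_p$ be as above. Every rule
that guesses $J$ from the code and the message is correct with probability at most
\[
  \frac1K\sum_p\Ex\max_j\psi_p(y^j)\;\le\;\frac1{\sqrt K}\sum_p\|\psi_p\|_2
  \;\le\;\frac1{\sqrt K}\sum_p(\Ex\varphi_p)^{1/(1+\rho^2)} .
\]
In the last step we also used $0\le\varphi_p\le1$. The numbers $\Ex\varphi_p$ sum to~1. By
concavity, the last sum is at most $2^{(m+1)\rho^2/(1+\rho^2)}\le2^{(m+1)\rho/2}$. Hence
$\rho(m+1)\ge k-4$, and
\[
  m+1\ge(k-4)(1+d/N)\ge k+\min\{k,d\}/16-5 .
\]
This contradicts the assumption on~$m$.

\section{Lossy compression in polynomial time}

We prove Theorem~\ref{th:tradeoff}(b), and then Theorem~\ref{th:upper}.
Let $\err(y)=\dist(x,y)$. There is no shared randomness, so the seeds for the choices below
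are part of the output.

The first step is to merge two candidates into a string that beats their average.
The use of masked majorities comes from random access codes, see~\cite{ALMO}.

\begin{lemma}\label{lem:merge}
  Let $h\le2d$ be a power of two. From $x$, $d$ and $h$ one can compute in probabilistic
  polynomial time a message of length $O(d/h+h+\log n)$ with the following property.
  For any fixed $y,y'$ with $\err(y),\err(y')\le230d$, one can compute from $y,y'$ and the
  message a string $v$ such that with probability at least $0.98$
  \[
    \err(v)\le\frac{\err(y)+\err(y')}2-\frac{\dist(y,y')}{16\sqrt h}+225\sqrt h .
  \]
\end{lemma}

\begin{proof}
  Assign the positions to $B$ buckets uniformly and pairwise independently, where
  $B=\Theta(d)$ is a large enough power of two. Let $\tilde x_j$ be the product of the bits
  of $x$ in bucket~$j$. Divide the buckets into groups of size~$h$. Choose signs $\mu_j$ such
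  that the sign vectors of the groups are uniform and pairwise independent. The message
  contains the seeds, of length $O(h+\log n)$, and for each group $G$ the sign $s_G$ of
  $\sum_{j\in G}\mu_j\tilde x_j$, where the sign of 0 is~1.

  Let $S$ be the set of positions where $y$ and $y'$ differ, and let $\Delta=|S|$.
  Outside $S$, let $v_i=y_i$. If $i\in S$ lies in bucket $j$ of group $G$, let
  $v_i=s_G\mu_j\prod_{i'}y_{i'}$, where $i'$ ranges over the other positions in the bucket.
  Then
  \[
    \err(v)=\frac{\err(y)+\err(y')}2-\frac Z2,\qquad
    Z=\sum_{i\in S}x_iv_i=\sum_G s_G\sum_{j\in G}c_j\mu_j\tilde x_j ,
  \]
  where $c_j$ is the sum of $\prod_{i'}x_{i'}y_{i'}$ over all $i\in S$ in bucket~$j$.

  Let $\xi$ be the number of pairs $(i,i')$ of different positions in a common bucket such that
  $i\in S$ and at least one of $y,y'$ is wrong in~$i'$. Then $\Ex\xi\le460d\Delta/B$. For
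  large $B/d$, we have $\xi\le\Delta/4$ with probability at least $0.99$. Fix such buckets.
  They satisfy
  \[
    \sum_jc_j\ge\Delta-2\xi\ge\Delta/2,\qquad \sum_jc_j^2\le\Delta+\xi\le2\Delta .
  \]
  A sum of $h$ independent random signs has second moment $h$ and fourth moment at most
  $3h^2$. By H\"older's inequality, its expected absolute value is at least $\sqrt{h/3}$. By
  symmetry, all $s_G\mu_j\tilde x_j$ have the same expectation, and it is at least
  $1/\sqrt{3h}$. The terms of the groups in $Z$ are pairwise independent and have second
  moments $\sum_{j\in G}c_j^2$. By Chebyshev's inequality, with probability at least $0.99$,
  \[
    Z\ge\frac\Delta{4\sqrt h}-15\sqrt\Delta\ge\frac\Delta{8\sqrt h}-450\sqrt h.\qedhere
  \]
\end{proof}

Let $q$ be a power of two with $1/(2n)\le q\le1$. A {\em sample of rate $q$} is a set $P$ that
contains each position with probability $q$, pairwise independently. It can be generated from
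a seed of length $O(\log n)$. If $\varphi$ maps positions to $\{-1,0,1\}$ and has $\Delta$
nonzero values, then $\frac1q\sum_{i\in P}\varphi(i)$ is an unbiased estimate of
$\sum_i\varphi(i)$ with variance at most $\Delta/q$.

To estimate many sums at once, we take medians along an expander walk, as in~\cite{BGG}.
We use the following fact, see~\cite[Section 3]{HLW}.

\begin{quote}
  From $O(\ell+r)$ random bits one can compute in polynomial time $r$ strings of length
  $\ell$, each uniformly distributed, such that for every set of density at most $1/100$,
  the probability that at least half of the strings lie in the set is at most $2^{-r}$.
\end{quote}

\noindent
The decompressor compares candidates by such medians, as in the tournaments of Lugosi and
Mendelson~\cite{LM}. An additional difficulty is that it never knows whether it has seen all
candidates.

\begin{proof}[Proof of Theorem~\ref{th:tradeoff}(b).]
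  Let $Y$ be the set of $n$-bit strings with $\C(y|z)\le k$, and let $y^0\in Y$ minimize
  $\err$. Thus $|Y|<2^{k+1}$ and $\err(y^0)\le d$. Let $q$ and $q'$ be the largest powers of
  two that do not exceed $m/d$ and $m/(kd)$. Let
  \[
    r=2k+9,\qquad h=1/q<2d/m,\qquad u=100/q'<200kd/m .
  \]

  \medskip\noindent
  {\em The compressor} generates $r$ samples of rate $q'$ by the fact above, and two further
  independent samples $P_1,P_2$ of rate~$q$. Let $x^*$ be the concatenation of the
  restrictions of $x$ to all samples. The rates sum to at most $13m/d$. By Markov's
  inequality, with probability at least $0.98$ the string $x^*$ has length at most
  $1300mn/d$ and differs from the corresponding restrictions of $y^0$ in at most $1300m$
  places. In this case, its complexity given $z$, the parameters and the seeds is at most
  $k+O(m\log\frac nd)$.

  The compressor outputs the parameters, the seeds, and the result of
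  Theorem~\ref{th:lossless} for $x^*$, this bound and $\varepsilon=0.01$. If $m^2>kd$, it
  also outputs an independent message from Lemma~\ref{lem:merge}. In that case $h\le2m$, so
  the total length is always $O(m\log\frac nd+\log^2n)$. With probability at least $0.97$ the
  decompressor recovers $x^*$. Below we analyze its run on the true~$x^*$.

  \medskip\noindent
  {\em Rough estimates.} From the medians over the first $r$ samples, the decompressor obtains
  an estimate of $\err(y)$ for each $y\in Y$, and an estimate $\cmp(y,y')$ of
  $\err(y')-\err(y)$ for each pair. There are at most $2^{2k+2}$ estimates. By Chebyshev's
  inequality and the fact above, with probability at least $0.99$ all of them are correct
  within $\sqrt{u\err(y)}$, respectively $\sqrt{u\dist(y,y')}$. Fix $r$ samples for which
  this holds.

  The decompressor enumerates the set $Y'$ of those $y\in Y$ whose estimate is at most
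  $d+\sqrt{ud}$. This set contains $y^0$. Its elements satisfy
  $\err(y)-d\le\sqrt u\,(\sqrt{\err(y)}+\sqrt d)$, and hence
  \[
    \err(y)\le(\sqrt d+\sqrt u)^2\le\min\big\{230d,\;d+O(d\sqrt{k/m})\big\}.
  \]
  Our next goal is a string $v$ with
  \begin{equation}\label{eq:almost}
    \err(v)\le d+O(R).
  \end{equation}
  If $m^2\le kd$, then $R_2=d\sqrt{k/m}$ and we take the first element of~$Y'$.

  \medskip\noindent
  {\em Selecting two candidates.} Assume that $m^2>kd$, so $R_2=k(d/m)^{3/2}$. For a large
  integer constant $c_1$, let
  \[
    \gamma=60u\sqrt h+c_1R_1=O(R),\qquad t(y,y')=\gamma+\frac{\dist(y,y')}{240\sqrt h}.
  \]
  By the inequality of arithmetic and geometric means, $\sqrt{u\dist(y,y')}\le t(y,y')$.
  So $\cmp(y,y')$ is correct within $t(y,y')$. Let $\est(y)$ be the estimate of $\err(y)$
  from the sample~$P_1$.

  The decompressor keeps a {\em leader} $y$, initially the first element of $Y'$. It runs
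  through the enumeration of $Y'$, and for each $y'$ it applies the following rules,
  where $t=t(y,y')$.
  \begin{enumerate}
    \item If $\cmp(y,y')<-2t$, then $y'$ becomes the leader and the enumeration restarts.
    \item Otherwise, if $\cmp(y,y')\le t$ and $\est(y)\le d+6t$, it stops and selects $y,y'$.
  \end{enumerate}

  Consider the leaders that would appear if rule 2 were omitted. They do not depend on $P_1$,
  and each change of leader decreases $\err$ by more than~$\gamma$. So for each integer
  $j\ge0$, at most two leaders satisfy $j\gamma\le|\err(y)-d|<(j+1)\gamma$. The variance of
  $\est(y)$ is at most $230d/q\le460R_1^2$. Hence, all leaders satisfy
  \begin{equation}\label{eq:leaders}
    |\est(y)-\err(y)|\le\gamma+\tfrac12|\err(y)-d| ,
  \end{equation}
  except with probability $\sum_{j\ge0}920R_1^2/(\gamma+j\gamma/2)^2$, which is less than
  $0.01$ for large~$c_1$. Assume that~\eqref{eq:leaders} holds.

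  We show that {\em the procedure stops.} Otherwise there is a last leader $y$, and at some
  moment it is compared with $y'=y^0$. Rule 1 does not apply, so
  $\err(y)\le\err(y^0)+3t\le d+3t$. Since $\gamma\le t$, inequality~\eqref{eq:leaders} gives
  $\est(y)\le d+6t$. Moreover, $\cmp(y,y^0)\le t$ because $\err(y^0)\le\err(y)$. Thus rule 2
  applies.

  For the selected pair, rule 2 and~\eqref{eq:leaders} imply $\err(y)\le d+14t$ and
  $\err(y')\le\err(y)+2t$. Therefore
  \begin{equation}\label{eq:pair}
    \frac{\err(y)+\err(y')}2\le d+15t=d+15\gamma+\frac{\dist(y,y')}{16\sqrt h}.
  \end{equation}
  The pair does not depend on the randomness in Lemma~\ref{lem:merge}. With probability at
  least $0.98$, the lemma gives a string $v$ with $\err(v)\le d+15\gamma+225\sqrt h$. This
  proves~\eqref{eq:almost}.

  \medskip\noindent
  {\em Repairing errors.} Finally, the decompressor overwrites $v$ with the bits of $x$ in the
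  sample $P_2$ and outputs the result. If $\err(v)\le d$, we are done. Otherwise, the
  number of repaired errors has mean $\nu=q\err(v)>m/2$ and variance at most~$\nu$, because
  $v$ does not depend on~$P_2$. With probability at least $0.99$, this number is at least
  $\nu-10\sqrt\nu\ge\nu/2-50$. Since $R\ge R_2\ge1$, at most $d+O(R)-m/4$ errors remain.
  This is at most $d+g$ if $g+m\ge AR$ for a large constant~$A$.
  The failure probabilities of all steps add up to less than~$0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}.]
  Let $m=\lceil c_2(d^{2/3}+k^{2/5}d^{3/5})\rceil$ for a large constant $c_2$.
  If $m\le d$, then $k\le m=O(F(k,d))$ and $R\le(c_2^{-3/2}+c_2^{-5/2})\,m\le m/A$. We apply
  Theorem~\ref{th:tradeoff}(b) with $g=0$. If $m>d$, then $d=O(F(k,d))$. In this case we
  apply Theorem~\ref{th:lossless} to $x$ itself, with the bound
  $\C(x|z)\le k+O(d\log\frac nd+\log n)$.
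\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}.]
  Only the upper bounds remain. With the oracle, the decompressor computes all of~$Y'$. We set
  $\gamma=60u\sqrt h$ and do not use $P_1$. The decompressor applies rule 1 as long as
  possible, and obtains a leader~$y$. Among all $y'\in Y'$ with $\cmp(y,y')\le t(y,y')$, it
  selects one that is farthest from~$y$. The string $y^0$ is among them, so
  \[
    \err(y)\le d+3t(y,y^0)\le d+3t(y,y').
  \]
  Also $\err(y')\le\err(y)+2t(y,y')$. Thus~\eqref{eq:pair} holds, now with $\gamma=O(R_2)$.
  The rest of the proof of Theorem~\ref{th:tradeoff}(b) is unchanged, and in the proof of
  Theorem~\ref{th:upper} we take $m=\lceil c_2k^{2/5}d^{3/5}\rceil$.
\end{proof}

\end{document}
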